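# Local error bounds for radial basis function smoothing of noisy data at arbitrary points on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** We study penalized least squares approximation of data with deterministic noise on $\mathbb S^d$, $d\ge2$, using a zonal kernel with native space $H^s$, $s>d/2$. Hesse, Sloan and Womersley bounded the $L_2$ error in terms of the largest hole in the data. We replace this quantity by a local mesh size, for arbitrary finite point sets. For all such kernels we obtain weighted $L_2$ bounds that imply theirs up to constants. If the Fourier coefficients of the kernel agree with a smooth symbol to sufficiently high order, we also obtain weighted $L_p$ bounds ($p\ge2$) and pointwise bounds, of every order from $s$ to $2s$. This condition holds for all Matérn kernels and for Wendland functions that are smooth enough at the edge of their support. Under it, site-dependent smoothing parameters give the optimal order of error for each individual point set, in every $L_q$ norm, on Hölder classes of any order below $2s$. For $p>2$ some condition on the kernel is necessary.

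## 1 Introduction

Measurements on the sphere are inexact and are seldom evenly spread. Suppose that values $F_i=f(x_i)+\varepsilon_i$ are given on $X=\{x_1,\dots,x_N\}\subset\mathbb S^d$, and let $\phi$ be a zonal kernel with native space $H^s$. Hesse, Sloan and Womersley approximate $f$ by the minimizer $f_\lambda^\varepsilon$ of $\sum_i(g(x_i)-F_i)^2+\lambda\|g\|_\phi^2$. They show [10, Theorem 4.1] that Morozov's discrepancy principle and suitable a priori choices of $\lambda$ give
$$\|f_\lambda^\varepsilon-f\|_{L_2}\le c\big(h_X^s\|f\|_\phi+h_X^{d/2}\|\varepsilon\|_2\big),\tag{1.1}$$
where $h_X$ is the mesh norm. A single hole determines $h_X$, so (1.1) cannot show that the approximation is better where the data are dense.

Our main result, Theorem 4.1, replaces $h_X$ by a local mesh size. It applies to every finite $X$ and every positive smoothing parameter. Together with Theorem 4.2(i) it contains all four bounds of [10, Theorem 4.1] up to constants, for all kernels considered there. Higher orders and stronger norms become available as an index $\beta$ of the kernel, defined in Sect. 2.3, increases.

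The results are strongest when $\beta>s+d/2$, as for Matérn kernels. An explicit choice of one smoothing parameter per site then gives, for $0<\sigma<2s$ and $1\le q\le\infty$,
$$|f_\lambda^\varepsilon(x)-f(x)|\le c\big(\rho_X(x)^\sigma\|f\|_{C^\sigma}+\|\varepsilon\|_\infty\big),\tag{1.2}$$
$$\|f_\lambda^\varepsilon-f\|_{L_q}\le c\Big(\|\delta_X^\sigma\|_{L_q}\|f\|_{C^\sigma}+\big(\textstyle\sum_iw_i|\varepsilon_i|^q\big)^{1/q}\Big).\tag{1.3}$$
Here $\delta_X$ is the distance to $X$, $\rho_X$ is a local envelope of $\delta_X$, and the $w_i$ are the Voronoi areas. The constants are independent of $X$. There is no point set on which any method improves the worst-case order of (1.3), as long as the noise level does not exceed the norm bound on $f$.

Earlier work on smoothing uses a single mesh norm. This includes the parameter choice of Wendland and Rieger [21], the version of (1.1) for subdomains [11], and the recent estimates on manifolds by Fischer and Wendland [5]. The same is true of the estimates of order up to $2s$ for interpolation in [9,12], which build on Schaback's doubling argument [17]. The classical local estimate [22] has order only $s-d/2$. Hangelbroek, Narcowich and Ward [7,8] avoid the loss of $d/2$ for quasi-uniform points and kernels associated with differential operators.

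Three works are closest to ours. DeVore and Ron [3] obtain local rates with a kernel scheme that uses derivatives of $f$ instead of data. Hangelbroek [6] obtains such rates for surface spline interpolation of integer order in $\mathbb R^d$, with exact data and a local separation condition. Krieg and Sonnleitner [13] show that norms of $\delta_X$ determine the optimal error for exact data, using local polynomial reproduction for the upper bound. We treat the kernel method itself, with noise, real order $s$ and no separation condition.

Several ideas in the proof are borrowed. The envelope is a subexponential variant of the majorant in [3]. The resolution (3.3) is analogous to the critical radius for Schrödinger operators [18]. Localizing the energy of a spline goes back to Matveev [14]. Lemma 6.2 is a Campanato-type iteration of a Caccioppoli inequality with tails, a technique from nonlocal regularity theory [4].

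Sections 2 and 3 introduce the notation and the approximation. The error bounds are stated in Sect. 4. Section 5 establishes a weighted sampling inequality, and Sect. 6 contains the main proofs. Examples and lower bounds follow in Sect. 7.

## 2 Notation and background

Throughout, $d\ge2$ and $s>d/2$, so that $s>1$. Positive constants $c$ may depend on $d$, the kernel, the exponents in the statement at hand, and the number $c_0$ of Sect. 3. They never depend on the points, the smoothing parameters or the data.

### 2.1 The sphere and local mesh sizes

We use the Euclidean distance $|x-y|$ and the closed caps $B(x,t)=\{y\in\mathbb S^d:|x-y|\le t\}$, whose area is $\asymp t^d$ for $t\le2$. Put
$$\delta_X(x)=\min_i|x-x_i|,\qquad h_X=\max_x\delta_X(x).$$
Let $V_i$ be the Voronoi cell of $x_i$ and $w_i$ its area. For $\varepsilon\in\mathbb R^N$, let $\bar\varepsilon$ be the step function equal to $\varepsilon_i$ on $V_i$. Then
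$$\|\bar\varepsilon\|_{L_q}=\big(\textstyle\sum_iw_i|\varepsilon_i|^q\big)^{1/q}\le c\,h_X^{d/q}\|\varepsilon\|_q .$$

A *mesh function* is a function $r:\mathbb S^d\to(0,2]$ such that
$$r(y)\ge r(x)\,e^{-\sqrt{|x-y|/r(x)}}\qquad\text{for all }x,y.\tag{2.1}$$
Such a function is continuous. The *envelope* of a function $h\ge0$ is
$$h^*(x)=\sup_{y:\,h(y)>0}h(y)\,e^{-\sqrt{|x-y|/h(y)}}.$$
We write $\rho_X=\delta_X^*$.

**Lemma 2.1**

(a) *If $r$ is a mesh function, $t\ge r(x)$ and $|x-y|\le t$, then $r(y)\le9t/\log^2(2t/r(x))$.*

(b) *Let $h:\mathbb S^d\to[0,2]$ be 1-Lipschitz and not identically zero. Then $h^*$ is a mesh function, $h\le h^*\le\max h$, and $\|h^*\|_{L_\gamma}\le c\|h\|_{L_\gamma}$ for $0<\gamma\le\infty$.*

*Proof* (a) Put $u=t/r(y)$. Interchanging $x$ and $y$ in (2.1) gives $2t/r(x)\le2ue^{\sqrt u}\le e^{3\sqrt u}$, which is the assertion.

(b) Clearly $h\le h^*\le\max h$. Let $a=h(y)e^{-\sqrt{|x-y|/h(y)}}$. Since $a\le h(y)$ and the square root is subadditive, $h^*(z)\ge ae^{-\sqrt{|x-z|/a}}$. Taking the supremum over $y$ gives (2.1).

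For $z\in B(y,h(y)/2)$ we have $h(z)\asymp h(y)$ and $|x-z|/h(z)\le2|x-y|/h(y)+1$. Averaging over this cap and taking the supremum over $y$ yields, for $\gamma<\infty$,
$$h^*(x)^\gamma\le c\int_{h>0}h(z)^{\gamma-d}e^{-\frac\gamma2\sqrt{|x-z|/h(z)}}\,dz .$$
The integral of the exponential with respect to $x$ is at most $c\,h(z)^d$. ∎

### 2.2 Function spaces and multipliers

Let $\Lambda=(-\Delta+(d-1)^2/4)^{1/2}$. It multiplies spherical harmonics of degree $\ell$ by $n_\ell=\ell+(d-1)/2$. For real $\tau$ put $\|v\|_{H^\tau}=\|\Lambda^\tau v\|_{L_2}$, and let $(\cdot,\cdot)$ denote the $L_2$ pairing.

Fix a smooth $\eta\ge0$ supported in $[1/4,1]$ with $\sum_{j\ge0}\eta(2^{-j}t)=1$ for $t\ge1/2$, and put $\eta_j=\eta(2^{-j}\Lambda)$. The Hölder–Zygmund norm is $\|f\|_{C^\sigma}=\sup_j2^{j\sigma}\|\eta_jf\|_{L_\infty}$. With $M$ the Hardy–Littlewood maximal operator, we put $M_bg=(M|g|^b)^{1/b}$. This operator is bounded on $L_p$ for $p>b$.

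A *symbol of order $m$* is a smooth function $P$ on $[1/4,\infty)$ with $|P^{(i)}(t)|\le c_it^{m-i}$ for all $i\ge0$. By the localization estimate of [15], the kernel of $P(\Lambda)\eta_j$ is bounded, for every $k$, by
$$c_k\,2^{j(m+d)}(1+2^j|y-z|)^{-k}.\tag{2.2}$$
Hence $P(\Lambda)\eta_j$ has norm at most $c\,2^{jm}$ on every $L_p$. Summing over $j$, for $m\ge0$, shows that the kernel of $P(\Lambda)$ off the diagonal is bounded by
$$c\,|y-z|^{-d-m}.\tag{2.3}$$

If $v\in H^s$ is supported in a cap of radius $t$, then
$$t^{d/2}\|v\|_{L_\infty}+\|v\|_{L_2}+t^{-d/2}\|v\|_{L_1}\le c\,t^s\|v\|_{H^s},\tag{2.4}$$
$$\|v\|_{H^{s-\alpha}}\le c\,t^\alpha\|v\|_{H^s}\qquad(0\le\alpha<s+d/2).\tag{2.5}$$
Indeed, (2.4) follows from Hölder's inequality and $\|v\|_{L_\infty}\le c\|v\|_{L_2}^{1-d/(2s)}\|v\|_{H^s}^{d/(2s)}$. In (2.5) the part with $n_\ell>1/t$ is immediate. For $n_\ell\le1/t$, the addition theorem bounds the squared $L_2$ norm of the degree $\ell$ component by $c\,n_\ell^{d-1}\|v\|_{L_1}^2$, and we sum using (2.4).

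Finally, fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_{x,t}(y)=\chi(|x-y|^2/t^2)$. For $t\le4$ its derivatives of order $k$ are $O(t^{-k})$.

### 2.3 Kernels and their native spaces

Let $Z_\ell(x,y)$ be the reproducing kernel of the spherical harmonics of degree $\ell$. As in [10], we consider
$$\phi=\sum_{\ell\ge0}a_\ell Z_\ell,\qquad a_\ell\asymp n_\ell^{-2s}.\tag{2.6}$$
The native space is $H^s$ with inner product $(u,v)_\phi=(Lu,v)$, where $L$ is the multiplier $1/a_\ell$.

We say that $\phi$ *has index* $\beta\ge0$ if there is a symbol $A$ of order $-2s$, with $A(t)\asymp t^{-2s}$, such that
$$a_\ell=A(n_\ell)+O(n_\ell^{-2s-\beta}).$$
Every kernel (2.6) has index $0$. For a kernel of index $\beta$ we write
$$L=L_0+R,\qquad L_0=(1/A)(\Lambda),\qquad\|Ru\|_{H^{\beta-s}}\le c\|u\|_{H^s}.\tag{2.7}$$
Note that $1/A$ is a symbol of order $2s$.

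Smoothness is measured by
$$\|f\|_{\sigma,p}=\|\Lambda^\sigma f\|_{L_p}\quad(\sigma<2s),\qquad\|f\|_{2s,p}=\|Lf\|_{L_p}.$$
For $p=2$ these norms are equivalent to the $H^\sigma$ norms.

## 3 Smoothing approximation

Given $\lambda_1,\dots,\lambda_N>0$ and $F\in\mathbb R^N$, let $SF$ be the minimizer in $H^s$ of
$$\sum_i\lambda_i^{-1}(g(x_i)-F_i)^2+\|g\|_\phi^2.$$
The method of [10] is the case $\lambda_i=\lambda$. As usual,
$$SF=\sum_j\alpha_j\phi(\cdot,x_j),\qquad\sum_j\phi(x_i,x_j)\alpha_j+\lambda_i\alpha_i=F_i.\tag{3.1}$$
We write $Sf=S(f|_X)$ and $f_\lambda^\varepsilon=Sf+S\varepsilon$. As all $\lambda_i\to0$, $Sf$ converges uniformly to the interpolant.

Put $\mu=\sum_i\lambda_i^{-1}\delta_{x_i}$, a sum of point masses, and define
$$Q(u,v)=(Lu,v)+\int uv\,d\mu,\qquad\|u\|_\mu^2=\|u\|_{H^s}^2+\int u^2\,d\mu.$$
Define $Q_0$ like $Q$, with $L_0$ in place of $L$. Then $Q(u,u)\asymp Q_0(u,u)\asymp\|u\|_\mu^2$. The Euler equation gives, for $f,v\in H^s$,
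$$Q(f-Sf,v)=(Lf,v),\qquad Q(S\varepsilon,v)=\sum_i\lambda_i^{-1}\varepsilon_iv(x_i).\tag{3.2}$$

The *resolution* at $y$ is
$$h(y)=\min\big\{2,\ \inf\{t>0:\ t^{2s-d}\mu(B(y,t))\ge1\}\big\}.\tag{3.3}$$
For a single parameter, this is the first radius $t$ at which the cap contains $\lambda t^{d-2s}$ sites. Inclusion of caps shows that $h$ is 1-Lipschitz. Moreover,
$$\mu(B(y,H))\ge H^{d-2s}\qquad\text{if }h(y)\le H<2.\tag{3.4}$$
A mesh function $r$ is *admissible* if $h\le c_0r$ for a fixed number $c_0$. By Lemma 2.1, $r=h^*$ is always admissible with $c_0=1$.

**Lemma 3.1**

(a) *If $\lambda_i=\lambda$ for all $i$, then $(h^*)^s\le c(h_X^s+\lambda^{1/2}h_X^{d/2})$. If in addition $\lambda$ is sufficiently small, depending on $X$, then $h\le\rho_X$.*

(b) *If $\lambda_i=\rho_X(x_i)^{2s}/w_i$, then $\rho_X$ is admissible, with $c_0$ depending only on $d$ and $s$.*

*Proof* (a) A cap of radius $t\in[2h_X,2]$ contains at least $c(t/h_X)^d$ sites. This gives the first claim. The second follows from $h\le\max\{\delta_X,\lambda^{1/(2s-d)}\}$ and $\min\rho_X>0$.

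(b) Put $t=\rho_X(y)$. Since $\delta_X\le2t$ on $B(y,t)$, this cap is covered by the cells of the sites in $B(y,3t)$. These sites satisfy $\rho_X(x_i)\le ct$ by Lemma 2.1(a). Thus $\mu(B(y,3t))\ge c\,t^{d-2s}$, and $h(y)\le c_0t$ follows because $2s>d$. ∎

## 4 Local error bounds and strategies for choosing the parameters

The error is $f_\lambda^\varepsilon-f=(Sf-f)+S\varepsilon$. The first theorem bounds both terms for arbitrary parameters.

**Theorem 4.1** *Let $d\ge2$, $s>d/2$, and let $\phi$ satisfy (2.6) and have index $\beta\ge0$. Let $X\subset\mathbb S^d$ be any finite nonempty set, let $\lambda_i>0$, and let $r$ be an admissible mesh function, for example $r=h^*$.*

(i) *Let $s\le\sigma\le2s$ and $2\le p\le\infty$ satisfy*
$$\sigma-s+d\Big(\frac12-\frac1p\Big)\le\beta,\tag{4.1}$$
*with strict inequality if $p=\infty$. Then*
$$\|r^{-\sigma}(Sf-f)\|_{L_p}\le c\|f\|_{\sigma,p}.\tag{4.2}$$
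*The same bound holds for the interpolant, with $r=\rho_X$.*

(ii) *For all $\varepsilon\in\mathbb R^N$,*
$$\|r^{-s}S\varepsilon\|_{L_2}\le c\big(\textstyle\sum_i\varepsilon_i^2/\lambda_i\big)^{1/2}.\tag{4.3}$$
*If $0\le\alpha\le\beta$ and $\alpha<s+d/2$, then at every $x\in\mathbb S^d$*
$$|S\varepsilon(x)|\le c\,r(x)^{s-d/2}\Big(\sum_i\frac{\varepsilon_i^2}{\lambda_i}\Big(1+\frac{|x-x_i|}{r(x)}\Big)^{-2\alpha}\Big)^{1/2}.\tag{4.4}$$

The second theorem treats particular choices of the parameters.

**Theorem 4.2** *Let $d$, $s$, $\phi$ and $X$ be as in Theorem 4.1.*

(i) *One parameter, any $\beta\ge0$: Let $0\ne f\in H^s$ and $\varepsilon\ne0$. Let $r_*$ be the envelope of the resolution for $\lambda_*=\|\varepsilon\|_2^2/\|f\|_\phi^2$. Suppose that $\lambda=\lambda_*$, or that $\lambda>0$ satisfies Morozov's equation $\|f_\lambda^\varepsilon|_X-F\|_2=\|\varepsilon\|_2$. Then*
$$\|r_*^{-s}(f_\lambda^\varepsilon-f)\|_{L_2}\le c\|f\|_\phi,\qquad\text{where}\quad r_*^s\|f\|_\phi\le c\big(h_X^s\|f\|_\phi+h_X^{d/2}\|\varepsilon\|_2\big).$$

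(ii) *Local a priori choice: Assume $\beta>s+d/2$ and take $\lambda_i=\rho_X(x_i)^{2s}/w_i$. For $0<\sigma<2s$, $1\le q\le\infty$ and all $x$,*
$$|f_\lambda^\varepsilon(x)-f(x)|\le c\,\rho_X(x)^\sigma\|f\|_{C^\sigma}+c\int_{\mathbb S^d}\frac{\rho_X(x)^{s-d/2}\,|\bar\varepsilon(z)|}{(\rho_X(x)+|x-z|)^{s+d/2}}\,dz,\tag{4.5}$$
$$\|f_\lambda^\varepsilon-f\|_{L_q}\le c\big(\|\delta_X^\sigma\|_{L_q}\|f\|_{C^\sigma}+\|\bar\varepsilon\|_{L_q}\big).\tag{4.6}$$
*For $s\le\sigma\le2s$, $2\le p\le\infty$, $1\le q\le p$ and $1/\gamma=1/q-1/p$,*
$$\|f_\lambda^\varepsilon-f\|_{L_q}\le c\big(\|\delta_X^\sigma\|_{L_\gamma}\|f\|_{\sigma,p}+\|\bar\varepsilon\|_{L_q}\big).\tag{4.7}$$

(iii) *Local discrepancy principle: Assume $\beta>s+d/2$ and take $\lambda_i=\lambda\rho_X(x_i)^{2s}/w_i$ with $\lambda\ge1$. If the residual $\zeta=F-f_\lambda^\varepsilon|_X$ satisfies $\|\bar\zeta\|_{L_q}\le\tau\|\bar\varepsilon\|_{L_q}$, then (4.6) and (4.7) hold for this $q$, with $(1+\tau)c$ in place of $c$.*

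Both theorems are proved in Sect. 6. The integral in (4.5) is at most $c\|\varepsilon\|_\infty$, which gives (1.2).

**Remark 4.1** The pair $\sigma=s$, $p=2$ satisfies (4.1) for every kernel. For a single parameter, (4.2), (4.3) and Lemma 3.1(a) give
$$\|f_\lambda^\varepsilon-f\|_{L_2}\le c\big(h_X^s+\lambda^{1/2}h_X^{d/2}\big)\big(\|f\|_\phi+\lambda^{-1/2}\|\varepsilon\|_2\big).$$
Up to constants this yields the three a priori bounds of [10, Theorem 4.1]. Theorem 4.2(i) yields the fourth.

**Remark 4.2** The choice in Theorem 4.2(ii) depends only on $X$ and $s$, and Proposition 7.2 shows that (4.6) is order-optimal for each $X$. As an illustration, take quasi-uniform points of spacing $h_0$ and remove those in one cap of radius $H\in[h_0,1]$. The factor $h_X^s$ in (1.1) is then of order $H^s$, whereas $\|\delta_X^\sigma\|_{L_2}\le c(h_0^\sigma+H^{\sigma+d/2})$.

## 5 A weighted sampling inequality for the sphere

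**Theorem 5.1** *If $r$ is an admissible mesh function, then $\|r^{-s}u\|_{L_2}\le c\|u\|_\mu$ for all $u\in H^s$.*

We use the following case of [1, Theorem 4.1], rescaled from the unit ball. Here $|\cdot|_{s,D}$ is the top-order Sobolev or Sobolev–Slobodeckij seminorm.

**Theorem 5.2** (Arcangéli, López de Silanes and Torrens) *There are $c,c_1>0$, depending only on $d$ and $s$, with the following property. If $D\subset\mathbb R^d$ is a ball of radius $t$ and a finite set $Y\subset D$ has mesh norm at most $H\le c_1t$ in $D$, then*
$$\|u\|_{L_2(D)}^2\le c\Big(H^{2s}|u|_{s,D}^2+H^d\sum_{y\in Y}u(y)^2\Big),\qquad u\in H^s(D).$$

*Proof of Theorem 5.1* Fix two stereographic charts on caps somewhat larger than the two hemispheres. They are bi-Lipschitz, and the $H^s$ norm of $u$ in either chart is at most $c\|u\|_{H^s}$. Let $T$ be a large constant, to be fixed below.

Consider a point $z$ for which $t=Tr(z)$ is below a small constant $c_2$ determined by the charts. In the chart $\psi$ of a hemisphere containing $z$, let $D$ be the ball of radius $t$ about $\psi(z)$, and put $U=\psi^{-1}(D)$. For large $T$ we have $B(z,r(z))\subset U\subset B(z,ct)$. By admissibility and Lemma 2.1(a),
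$$h\le H:=ct/\log^2T\qquad\text{on }U.$$

Choose a maximal family of disjoint caps of radius $H$ inside $U$. By (3.4), each such cap $B$ contains a site $y$ with $u(y)^2\le H^{2s-d}\int_Bu^2d\mu$. By maximality, the images of these sites have mesh norm at most $cH$ in $D$. We now fix $T$ so large that Theorem 5.2 applies. Since $r\ge r(z)/e$ on $B(z,r(z))$, we obtain
$$\int_{B(z,r(z))}r^{-2s}u^2\le c\Big(|u\circ\psi^{-1}|_{s,D}^2+\int_Uu^2d\mu\Big).\tag{5.1}$$

By Vitali's lemma there are disjoint caps $B(z_j,r(z_j)/5)$ such that the caps $B(z_j,r(z_j))$ cover the sphere. If $y\in B(z_j,cTr(z_j))$, then $r(y)\asymp r(z_j)$ by (2.1) and Lemma 2.1(a). Comparing areas shows that these enlarged caps have bounded overlap. The sum of (5.1) over all $z_j$ with $Tr(z_j)<c_2$ is therefore at most $c\|u\|_\mu^2$. On the remaining caps $r\ge c_2/(eT)$, so their union contributes at most $c\|u\|_{L_2}^2$. ∎

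## 6 Proofs of Theorems 4.1 and 4.2

### 6.1 A commutator estimate

For $0<t\le4$ and $\tau\ge0$ put $\|v\|_{(\tau,t)}=\|(t^{-2}+\Lambda^2)^{\tau/2}v\|_{L_2}$. For fixed $t$ these norms form an exact interpolation scale. Leibniz' rule for even integers $\tau$, followed by interpolation, gives
$$\|\chi_{x,t}v\|_{(\tau,t)}\le c\|v\|_{(\tau,t)}.\tag{6.1}$$

**Lemma 6.1** *For $v,w\in H^s$ and $0<t\le4$,*
$$|([L_0,\chi_{x,t}]w,v)|\le c\,t^{-1}\|w\|_{L_2}^{1/s}\|w\|_{(s,t)}^{1-1/s}\|v\|_{(s,t)}.$$

*Proof* Write $\chi=\chi_{x,t}$. We claim that for $\tau,\tau'\ge0$
$$|([L_0\eta_j,\chi]w,v)|\le c\,t^{-1}2^{j(2s-1-\tau-\tau')}\|w\|_{(\tau,t)}\|v\|_{(\tau',t)}.\tag{6.2}$$
By interpolation in each variable it suffices to treat even integers $\tau,\tau'$. Put $m=2s-\tau-\tau'$ and $P=\Lambda^{-\tau-\tau'}L_0\eta_j$. Then
$$[L_0\eta_j,\chi]=[\Lambda^{\tau'},\chi]P\Lambda^\tau+\Lambda^{\tau'}[P,\chi]\Lambda^\tau+\Lambda^{\tau'}P[\Lambda^\tau,\chi].$$
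Since $|\chi(y)-\chi(z)|\le c|y-z|/t$, Schur's test and (2.2) show that $[P,\chi]$ has norm at most $c\,t^{-1}2^{j(m-1)}$ on $L_2$. This bounds the middle term.

The operator $\Lambda^\tau$ is a differential operator, so Leibniz' rule gives $\|[\Lambda^\tau,\chi]w\|_{H^1}\le c\,t^{-1}\|w\|_{(\tau,t)}$. Also $P:H^1\to L_2$ has norm at most $c\,2^{j(m-1)}$. This bounds the last term, and the first is handled by taking adjoints. Thus (6.2) holds.

Now take $\tau'=s$ and $\tau\in\{0,s\}$, and sum over $j$. Since $s>1$,
$$\sum_j\min\{2^{j(s-1)}\|w\|_{L_2},\,2^{-j}\|w\|_{(s,t)}\}\le c\|w\|_{L_2}^{1/s}\|w\|_{(s,t)}^{1-1/s}.\qquad∎$$

### 6.2 A pointwise estimate for the variational problem

Fix $x$ and an admissible mesh function $r$. Put $t_k=2^kr(x)$ for $0\le k\le K$, where $K$ is the first index with $t_K\ge2$. Theorem 5.1 and Lemma 2.1(a) show that
$$\|v\|_{L_2}\le c(\kappa_kt_k)^s\|v\|_\mu\quad\text{if }\operatorname{supp}v\subset B(x,3t_k),\qquad\kappa_k=(k+1)^{-2}.\tag{6.3}$$

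**Lemma 6.2** *Suppose that $u\in H^s$ satisfies $Q_0(u,v)=\Psi(v)$ for all $v\in H^s$. Put*
$$\Psi_k=\sup\{|\Psi(v)|:\operatorname{supp}v\subset B(x,2t_k),\ \|v\|_\mu\le1\}.$$
*Then*
$$|u(x)|\le c\,r(x)^{2s}\sum_{k=0}^Kt_k^{-s-d/2}\Psi_k.$$

*Proof* Put $\chi_k=\chi_{x,t_k}$ and $E_k=\|\chi_ku\|_\mu$. Since $\chi_K=1$, we have $E_K\le c\Psi_K$. For $k<K$ let $v=\chi_ku$. Then
$$Q_0(v,v)=\Psi(\chi_kv)+([L_0,\chi_k]u,v),$$
because the terms containing $\mu$ cancel. This cancellation is the reason that no separation of the sites is needed. By (2.4) and (6.1), $\|v\|_{(s,t_k)}\le cE_k$ and $|\Psi(\chi_kv)|\le c\Psi_kE_k$.

In the commutator we write
$$u=\chi_{k+1}u+\sum_{j=k+2}^Ku_j,\qquad u_j=(\chi_j-\chi_{j-1})u.$$
Lemma 6.1, (2.4) and (6.3) bound the contribution of $\chi_{k+1}u$ by $c\kappa_kE_{k+1}E_k$.

For $j\ge k+2$ the supports of $u_j$ and $\chi_k$ are at least $t_j/8$ apart, and $|u_j|\le|\chi_ju|$. By (2.3), (2.4) and (6.3), the contribution of $u_j$ is
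$$|(L_0u_j,\chi_kv)|\le c\,t_j^{-d-2s}\|u_j\|_{L_1}\|v\|_{L_1}\le c\,\kappa_k^s(t_k/t_j)^{s+d/2}E_jE_k.$$

Thus $e_k=t_k^{-s-d/2}E_k$ satisfies, for all $k\le K$,
$$e_k\le c\,t_k^{-s-d/2}\Psi_k+c\kappa_k\sum_{j>k}e_j.$$
For $\Sigma_k=\sum_{j\ge k}e_j$ this reads $\Sigma_k\le(1+c\kappa_k)\Sigma_{k+1}+c\,t_k^{-s-d/2}\Psi_k$. The product $\prod_k(1+c\kappa_k)$ is bounded independently of $K$. Hence $e_0\le c\sum_kt_k^{-s-d/2}\Psi_k$. Finally, (2.4) gives $|u(x)|\le c\,r(x)^{s-d/2}E_0=c\,r(x)^{2s}e_0$. ∎

Taking $\Psi=Q_0(u,\cdot)$ shows in particular that
$$|u(x)|\le c\,r(x)^{s-d/2}\|u\|_\mu\qquad\text{for all }u\in H^s.\tag{6.4}$$

**Lemma 6.3** *Let $g\in L_2$ and $u\in H^s$.*

(a) *Let $s\le\sigma<2s$, $1<b\le2$ and $d(1/b-1/2)\le\sigma-s$. If $Q_0(u,v)=(g,\Lambda^{-\sigma}L_0v)$ for all $v\in H^s$, then $|u(x)|\le c\,r(x)^\sigma M_bg(x)$.*

(b) *If $Q_0(u,v)=(g,v)$ for all $v\in H^s$, then $|u(x)|\le c\,r(x)^{2s}M_{3/2}g(x)$.*

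*Proof* Let $t=t_k$, and let $v$ be supported in $B(x,2t)$ with $\|v\|_\mu\le1$.

(a) The operator $P=\Lambda^{-\sigma}L_0$ has order $m=2s-\sigma>0$. With $b'$ the conjugate exponent, Sobolev embedding and (2.5) give
$$\|Pv\|_{L_{b'}}\le c\|v\|_{H^{m+d/b-d/2}}\le c\,t^{\sigma-s+d/2-d/b}.$$
The integral of $|g\,Pv|$ over $B(x,4t)$ is therefore at most $c\,t^{\sigma-s+d/2}M_bg(x)$.

Outside this cap, (2.3) and (2.4) give $|Pv(y)|\le c\,t^{s+d/2}|x-y|^{-d-m}$. Summing over dyadic annuli gives the same bound for the rest of the integral. Lemma 6.2 now applies, and $\sum_kt_k^{\sigma-2s}\le c\,r(x)^{\sigma-2s}$.

(b) By (2.4) and (6.3),
$$\|v\|_{L_3}\le\|v\|_{L_2}^{2/3}\|v\|_{L_\infty}^{1/3}\le c\,\kappa_k^{2s/3}t^{s-d/6}.$$
Hölder's inequality gives $\Psi_k\le c\,\kappa_k^{2s/3}t_k^{s+d/2}M_{3/2}g(x)$. The series $\sum_k\kappa_k^{2s/3}$ converges because $s>1$. ∎

### 6.3 Proof of Theorem 4.1

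(i) Let $u=f-Sf$. By (3.2), $\|u\|_\mu\le c\|f\|_{H^s}\le c\|f\|_{\sigma,p}$. If $(\sigma,p)=(s,2)$, Theorem 5.1 finishes the proof. For the other cases, note that (4.1) gives the embedding $H^{s+\beta-\sigma}\subset L_p$. By (2.7) and (3.2),
$$Q_0(u,v)=(Lf-Ru,v)=(L_0f+RSf,v).$$

If $\sigma<2s$, the right-hand side equals $(g,\Lambda^{-\sigma}L_0v)$, where
$$g=\Lambda^\sigma f+\Lambda^\sigma L_0^{-1}RSf.$$
The last term has $H^{s+\beta-\sigma}$ norm at most $c\|Sf\|_{H^s}$, so $\|g\|_{L_p}\le c\|f\|_{\sigma,p}$. Since $(\sigma,p)\ne(s,2)$, we can choose $b<p$ in Lemma 6.3(a). The maximal inequality then gives (4.2).

If $\sigma=2s$, take $g=Lf-Ru$. Again $\|g\|_{L_p}\le c\|f\|_{2s,p}$, and we use Lemma 6.3(b).

For the interpolant, let $\lambda_i=\lambda\to0$. By Lemma 3.1(a), $\rho_X$ is eventually admissible with $c_0=1$, so the bound passes to the limit.

(ii) Let $u=S\varepsilon$. By (3.2), $\|u\|_\mu\le c(\sum_i\varepsilon_i^2/\lambda_i)^{1/2}$, and Theorem 5.1 gives (4.3).

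Let $\mathcal E$ denote the square root in (4.4). Since $1+|x-x_i|/r(x)\le4/r(x)$, we have $\|u\|_\mu\le c\,r(x)^{-\alpha}\mathcal E$. We apply Lemma 6.2 with
$$\Psi(v)=\sum_i\lambda_i^{-1}\varepsilon_iv(x_i)-(Ru,v).$$
The Cauchy–Schwarz inequality, (2.5) and (2.7) give
$$\Psi_k\le\Big(\sum_{x_i\in B(x,2t_k)}\varepsilon_i^2/\lambda_i\Big)^{1/2}+c\,t_k^\alpha\|u\|_{H^s}\le c\,2^{k\alpha}\mathcal E.$$
As $\alpha<s+d/2$, summation over $k$ proves (4.4). ∎

### 6.4 Proof of Theorem 4.2

(i) Comparing the minimizer with $f$ gives
$$\|f_\lambda^\varepsilon|_X-F\|_2^2+\lambda\|f_\lambda^\varepsilon\|_\phi^2\le\|\varepsilon\|_2^2+\lambda\|f\|_\phi^2.$$
As in [10], it follows for both choices of $\lambda$ that $u=f_\lambda^\varepsilon-f$ satisfies $\|u\|_\phi\le3\|f\|_\phi$ and $\|u|_X\|_2\le3\|\varepsilon\|_2$. Hence $\|u\|_\mu\le c\|f\|_\phi$ for the measure $\mu$ belonging to $\lambda_*$. Now apply Theorem 5.1 and Lemma 3.1(a).

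(ii) Write $\rho=\rho_X$, which is admissible by Lemma 3.1(b). Since $\beta>s+d/2$, (4.2) holds for all $s\le\sigma\le2s$ and $2\le p\le\infty$. Define $G_x\in H^s$ by $Q(G_x,v)=v(x)$ for all $v$. Then $G_x(y)=G_y(x)$, and by (3.2)
$$S\varepsilon(x)=\sum_iw_i\,\rho(x_i)^{-2s}G_x(x_i)\,\varepsilon_i.\tag{6.5}$$

We first estimate $G_x$. By (6.4), $\|G_x\|_\mu\le c\rho(x)^{s-d/2}$. Since $H^{\beta-s}\subset L_\infty$, also $\|RG_x\|_{L_\infty}\le c\rho(x)^{s-d/2}$. We have
$$Q_0(G_x,v)=v(x)-(RG_x,v),$$
and we split $G_x$ according to these two functionals.

To the first part apply Lemma 6.2 at a point $y$. Here $\Psi_k=0$ unless $2t_k\ge|x-y|$, and $\Psi_k\le c\rho(x)^{s-d/2}$ by (6.4). To the second part apply Lemma 6.3(b). As $\rho(y)+|x-y|\le4$, the two bounds combine to
$$|G_x(y)|\le c\,\frac{\rho(y)^{2s}\rho(x)^{s-d/2}}{(\rho(y)+|x-y|)^{s+d/2}}.\tag{6.6}$$

For $z\in V_i$ we have $|z-x_i|\le\rho(z)\le e\rho(x_i)$ by (2.1). Lemma 2.1(a) gives $\rho(x)\le c(\rho(x_i)+|x-x_i|)$. Hence $\rho(x)+|x-z|\le c(\rho(x_i)+|x-x_i|)$. Inserting (6.6) into (6.5) therefore bounds $|S\varepsilon(x)|$ by the integral term in (4.5). In particular, $\|S\varepsilon\|_{L_\infty}\le c\|\varepsilon\|_\infty$.

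Next, let $g\in L_\infty$ and $f_g=L^{-1}g$. By (3.2), and by (4.2) with $\sigma=2s$ and $p=\infty$,
$$|(g,G_y)|=|(f_g-Sf_g)(y)|\le c\rho(y)^{2s}\|g\|_{L_\infty}.$$
Thus $\|G_y\|_{L_1}\le c\rho(y)^{2s}$. By symmetry and (6.5), $\|S\varepsilon\|_{L_1}\le c\|\bar\varepsilon\|_{L_1}$. The Riesz–Thorin theorem now gives
$$\|S\varepsilon\|_{L_q}\le c\|\bar\varepsilon\|_{L_q},\qquad1\le q\le\infty.\tag{6.7}$$
Estimate (4.7) follows from (4.2), Hölder's inequality, Lemma 2.1(b) and (6.7).

Finally, let $\|f\|_{C^\sigma}\le1$ with $0<\sigma<2s$, and fix $x$. Choose $\sigma'$ with $\max\{\sigma,s\}<\sigma'<2s$, and put $f_0=\sum_{2^j\rho(x)\le1}\eta_jf$. By (2.2),
$$\|f_0\|_{\sigma',\infty}\le c\rho(x)^{\sigma-\sigma'},\qquad\|f-f_0\|_{L_\infty}\le c\rho(x)^\sigma.$$
Apply (4.2) to $f_0$, and (6.7) with $q=\infty$ to $(f-f_0)|_X$. This gives $|Sf(x)-f(x)|\le c\rho(x)^\sigma$ and proves (4.5). Together with Lemma 2.1(b) and (6.7), it also proves (4.6).

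(iii) By (3.1), $\zeta_i=\lambda_i\alpha_i$. The same coefficients therefore solve (3.1) with the parameters of part (ii) and the data $F-(1-1/\lambda)\zeta$. Apply (ii) with the noise vector $\varepsilon-(1-1/\lambda)\zeta$. ∎

## 7 Examples and sharpness

We first determine indices for the usual kernels $\phi(x,y)=\psi(\varrho)$, $\varrho=|x-y|$. That these kernels satisfy (2.6) is known [16,20].

**Proposition 7.1**

(a) *The Matérn kernel $\psi(\varrho)=\varrho^\nu K_\nu(\varrho)$, with $\nu=s-d/2$, has every index $\beta$.*

(b) *The Wendland function $\psi_{m,k}$ for $\mathbb R^m$, $m\ge d+1$, for which $s=k+(d+1)/2$, has index $\beta=\lfloor m/2\rfloor-(d-1)/2$.*

*Proof* For $\tau>0$ and $\ell>\tau/2$, the coefficient of $Z_\ell$ in $\varrho^\tau$ is
$$c_\tau\,\Gamma(\ell-\tau/2)/\Gamma(\ell+d+\tau/2),$$
where $c_\tau$ is analytic in $\tau$ and vanishes at even integers [2]. By Stirling's series this is a symbol of order $-d-\tau$ for large $\ell$. Differentiation in $\tau$ gives the same conclusion for $\varrho^\tau\log\varrho$ when $\tau$ is even.

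(a) We have $\psi=\psi_0(\varrho^2)+\varrho^{2\nu}\psi_1(\varrho^2)$ with entire $\psi_0,\psi_1$. If $\nu$ is an integer, the second term has an additional factor $\log\varrho$. Truncating the power series far enough leaves a remainder with any prescribed number of continuous derivatives on the sphere. Its coefficients are then $O(n_\ell^{-2s-\beta})$.

(b) On $[0,1]$, $\psi_{m,k}$ is a polynomial $P$ whose lowest odd power is $\varrho^{2k+1}$. It vanishes at $1$ to order $\nu=\lfloor m/2\rfloor+2k+1$, see [20]. The coefficients of $P(\varrho)$ therefore form a symbol of order $-2s$ for large $\ell$.

As a function of $t=x\cdot y$, the difference $g=\psi_{m,k}-P$ is piecewise smooth and belongs to $C^{\nu-1}$. Its only break is at $t=1/2$. Let $P_\ell^{d}$ be the Gegenbauer polynomial for $\mathbb S^d$, normalized by $P_\ell^d(1)=1$. Rodrigues' formula gives
$$\int_{-1}^1g\,P_\ell^d\,(1-t^2)^{(d-2)/2}dt=\frac1d\int_{-1}^1g'\,P_{\ell-1}^{d+2}\,(1-t^2)^{d/2}dt.$$
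Apply this $\nu+1$ times. The last derivative is a bounded function plus a point mass at $1/2$. The estimate $|P_\ell^D(\cos\theta)|\le c(\ell\sin\theta)^{-(D-1)/2}$ from [19], with $D=d+2\nu+2$, shows that the coefficients of $g$ are $O(\ell^{-\nu-(d+1)/2})=O(\ell^{-2s-\beta})$.

In both cases, for $\beta>0$, (2.6) forces the leading term of the symbol to be positive. After a change on a bounded interval it satisfies $A(t)\asymp t^{-2s}$. ∎

On $\mathbb S^2$, the function $(1-\varrho)_+^4(4\varrho+1)$ used in [10] has $s=5/2$ and index $1/2$. Thus (4.2) holds for it with $(\sigma,p)=(3,2)$ or $(5/2,4)$, for example, but Theorem 4.2(ii) and (iii) are not established for it. The function $(1-\varrho)_+^8(8\varrho+1)$ has the same support and native space. It has index $9/2>s+d/2$, so all our error bounds apply to it.

The next result shows that (4.6) is optimal. The proof is the usual construction with bump functions, as in [13].

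**Proposition 7.2** *Let $\sigma>0$, $1\le q\le\infty$ and $0\le\vartheta\le1$. For every $X$ and every map $\mathcal A:\mathbb R^N\to L_q$,*
$$\sup\big\{\|\mathcal A(f|_X+\varepsilon)-f\|_{L_q}:\ \|f\|_{C^\sigma}\le1,\ \|\bar\varepsilon\|_{L_q}\le\vartheta\big\}\ge c\big(\|\delta_X^\sigma\|_{L_q}+\vartheta\big).$$

*Proof* By Vitali's lemma choose disjoint caps $B(z_i,2t_i)$, with $t_i=\delta_X(z_i)/20>0$, whose fivefold enlargements cover $\mathbb S^d\setminus X$. Then $g=\sum_it_i^\sigma\chi_{z_i,t_i}$ vanishes on $X$, and $\|g\|_{L_q}\ge c\|\delta_X^\sigma\|_{L_q}$.

Fix an even integer $n>\sigma$. The part of $g$ with $t_i\le2^{-j}$ is bounded by $2^{-j\sigma}$. Applying $\Lambda^n$ to the other part gives a function bounded by $c\,2^{j(n-\sigma)}$. By (2.2), $\|g\|_{C^\sigma}\le c$.

For a small constant $c$, the functions $\pm cg$ without noise all produce the data $0$. So do the constant functions $\pm c\vartheta$ with noise $\varepsilon_i=\mp c\vartheta$. The triangle inequality completes the proof. ∎

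Finally, the index cannot be dispensed with.

**Proposition 7.3** *Let $2<p\le\infty$ and $0\le\beta<d(1/2-1/p)$. There is a kernel (2.6) of index $\beta$ for which (4.2) fails for every $\sigma\in[s,2s)$.*

*Proof* Take $a_\ell=n_\ell^{-2s}(2+\xi_\ell(2n_\ell)^{-\beta})$, with signs $\xi_\ell$ to be chosen, and suppose that (4.2) holds. Fix $j$, put $\lambda_i=2^{-2js}/w_i$, and let $h_X\to0$. The constant $r=2^{-j}$ is eventually admissible with a fixed $c_0$, and $\mu$ converges weakly to $2^{2js}$ times surface measure.

For $f\in H^s$, the functions $f-Sf$ are bounded in $H^s$ and hence precompact in the uniform norm. By (3.2) they converge to $\mathsf mf$, where $\mathsf m$ is the multiplier $(1+2^{2js}a_\ell)^{-1}$. Taking $f=\eta_jg$ in (4.2) gives $\|\mathsf m\eta_jg\|_{L_p}\le c\|g\|_{L_p}$. By (2.2) it follows that $\|\mathsf m\eta_j^2g\|_{L_\infty}\le c\,2^{jd/p}\|g\|_{L_\infty}$. The kernel $k_j$ of $\mathsf m\eta_j^2$ thus satisfies
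$$\|k_j(x,\cdot)\|_{L_1}\le c\,2^{jd/p}.\tag{7.1}$$

The coefficients of $k_j$ have the form $b_\ell+\xi_\ell b_\ell'$. Here $b_\ell$ and $b'_\ell$ do not depend on the signs, and $|b_\ell'|\asymp2^{-j\beta}\eta(2^{-j}n_\ell)^2$. For independent random signs and large $j$, the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E\|k_j(x,\cdot)\|_{L_1}\ge c\,2^{-j/2}\sum_\ell|b_\ell'|\,\|Z_\ell(x,\cdot)\|_{L_1}\ge c\,2^{j(d/2-\beta)},$$
since $\|Z_\ell(x,\cdot)\|_{L_1}\asymp\ell^{(d-1)/2}$, see [19]. For even $j$ the frequency blocks are disjoint, so one choice of signs attains this lower bound for all large even $j$. As $d/2-\beta>d/p$, this contradicts (7.1). ∎

Condition (4.1) is therefore sharp for $\sigma=s$, except possibly in the case $p=\infty$, $\beta=d/2$. We do not know whether it is sharp for $\sigma>s$.
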